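# Multi-depot Multiple TSP: comb inequalities bring the integrality gap below 2

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case strength of linear relaxations of the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) with metric costs, an unlimited number of salesmen and any number of depots. The usual relaxation in the edge variables has integrality gap 2, even with the path elimination constraints and all the inequalities inherited from the TSP. Benavent and Martínez introduced comb inequalities specific to the multi-depot case and observed that they close most of the gap in practice. We prove that their combs with a single tooth already reduce the gap to at most 29/15. We then allow the teeth of their T-combs to be nested, and prove that the resulting relaxation has gap at most 17/10. The bound becomes 3/2 when all clients have the same bottleneck distance to the depots, as in graphic metrics. Solutions within these bounds can be found in deterministic polynomial time. In particular, we obtain a 17/10-approximation algorithm, which improves the ratio 1 + 1/√2 of Zhao, Liu and Xiao.

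**Keywords** Multiple depot traveling salesman problem · Comb inequalities · Integrality gap · Approximation algorithm

## 1 Introduction

In the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) we are given a set of depots $I$ and a set of clients $J$. We look for a cheapest set of routes that visits every client once, where each route is a cycle through exactly one depot. Depots may remain unused, the number of routes is free, and a route may be a return trip to a single client. Throughout the paper the costs $c$ form a metric on $V=I\cup J$, with zero distances allowed. The *integrality gap* of a relaxation is the supremum, over these instances, of the ratio between the optimal cost and the value of the relaxation.

With one depot the problem is the TSP, and Wolsey (1980) proved that the subtour relaxation has gap at most 3/2. With several depots his argument fails, because a cut with depots on both sides need not be crossed. Deppert et al. (2023) showed that the gap of the subtour relaxation is then 2, and concluded that linear programming was unlikely to give a ratio below 2.

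Computational experience points the other way. Benavent and Martínez (2013) introduced two families of inequalities, H-combs and T-combs, in which the depots lie in different parts of the comb. On their two sets of instances, these inequalities closed on average 93.6% and 80.43% of the gap left by the other constraints. We know of no worst-case guarantee for them. Goemans (1995) studied questions of this kind for the inequalities of the TSP.

Approximation algorithms have developed separately. Doubling a forest gives ratio 2 (Rathinam et al. 2007), and the Christofides heuristic gives $2-1/|I|$ for $|I|\ge2$ (Xu et al. 2011). Ratios $3/2$ and $3/2+\varepsilon$ are known in time exponential in the number of depots (Xu and Rodrigues 2015; Deppert et al. 2023). Zhao et al. (2026) obtained $1+1/\sqrt2\approx1.707$ in polynomial time, the smallest published ratio that we know of. Dahlmeier et al. (2026) obtained 3/2 for graphic metrics. These two results compare the solution with the integer optimum.

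The closest work on relaxations is that of Alimi and Ruderer (2026) on Multi-Path TSP, which contains the MDMTSP. They prove a gap below 1.8833 for an extended formulation that has, in our setting, a separate set of edge variables for each depot. Their Lemmas 7 and 8, inserted in the calculation of Zhao et al. (2026), give $1+1/\sqrt2$ for that formulation in the multi-depot case. The argument uses the fractional assignment of clients to depots, which a formulation with one variable per edge does not have.

In this paper we show that comb inequalities can replace that assignment. As far as we know, they are the first explicit inequalities in the edge variables proved to give a gap below 2. The results for metric costs are as follows.

| Constraints added to the degree and subtour constraints | Integrality gap |
|---|---|
| Path elimination and all TSP-derived inequalities | exactly 2 |
| H-combs with one tooth | at most 29/15 |
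| Nested T-combs | at most 17/10 |
| Nested T-combs, when all clients have the same bottleneck distance to $I$ | at most 3/2 |

The main observation is that a comb inequality bounds how poorly connected its handle can be, in terms of the value of the cut around the handle. We apply it to handles that are level sets of a suitable potential.

Several ingredients come from earlier work. Repairing deficient cuts with fractions of tree edges is due to An et al. (2015), and is also used by Alimi and Ruderer (2026). Deleting edges during parity correction is an idea of Mömke and Svensson (2016) and of Sebő and van Zuylen (2019). Linking the routes of a solution by forest edges is the method of Xu and Rodrigues (2015). Zhao et al. (2026) use the level sets of a vertex label, and our levels are their labels in the case of equal growth rates.

Section 2 defines the relaxations, and Sect. 3 introduces the nested T-combs. Section 4 gives two rounding algorithms, which Sect. 5 uses to prove the bounds.

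## 2 Linear relaxations of the MDMTSP

Let $E$ be the set of pairs of nodes that contain at least one client. For $S\subseteq V$, let $\delta(S)$ and $\gamma(S)$ be the sets of edges with exactly one end and with both ends in $S$. We write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_{e\in E} c_ex_e$. Let $P_0$ be the set of vectors $x\in\mathbb R^E_+$ satisfying

$$x(\delta(j))=2\quad\forall j\in J,\qquad\qquad x(\delta(S))\ge2\quad\forall\,\emptyset\ne S\subseteq J.\tag{1}$$

The formulation of Benavent and Martínez (2013) also contains the *path elimination constraints*. For $I'\subset I$, distinct $j,l\in J$ and $\emptyset\neq S\subseteq J\setminus\{j,l\}$, they are

$$\sum_{i\in I'}x_{ij}+2x(\gamma(S\cup\{j,l\}))+\sum_{k\in I\setminus I'}x_{kl}\le2|S|+3,\qquad \sum_{i\in I'}x_{ij}+3x_{jl}+\sum_{k\in I\setminus I'}x_{kl}\le4.\tag{2}$$

An inequality valid for the MDMTSP is *TSP-derived* if it is obtained from a valid inequality for the TSP on $J\cup\{d\}$ by giving every depot the coefficients of $d$.

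An *H-comb with one tooth* consists of a set $W\subset V$ with depots both inside and outside, and a set $R\subseteq J$ that meets both $W$ and $V\setminus W$. Its inequality is

$$x(\delta(W))+x(\delta(R))\ge4.\tag{3}$$

Let $P_1$ be the set of points of $P_0$ that satisfy all the inequalities (3).

The next result uses a version of the example of Deppert et al. (2023).

**Theorem 1** *The relaxation given by* (1), (2) *and all TSP-derived inequalities has integrality gap at least 2.*

*Proof* Place clients $v_0,\dots,v_L$ at the points $0,\dots,L$ of a line. Add a depot $d$ and clients $u_1,u_2$ at $0$, and a depot $d'$ and clients $u_1',u_2'$ at $L$. Let $x$ be the average of the path $d,u_1,u_2,v_0,\dots,v_L,u_2',u_1',d'$ and the path obtained from it by exchanging the indices 1 and 2 of the $u$'s and $u'$'s. Then $c(x)=L$.

Both paths become Hamiltonian cycles when the depots are identified. Hence $x$ satisfies (1) and all TSP-derived inequalities. The edges from any one client to the depots have total value at most $1/2$. Together with $x(\gamma(S\cup\{j,l\}))\le|S|+1$ and $x_{jl}\le1$, this gives (2).

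A solution crosses each of the $L$ unit intervals an even number of times. It avoids at most one of them, since a client between two avoided intervals could not reach a depot. Its cost is therefore at least $2(L-1)$. □

We show in Sect. 4.3 that the gap of $P_0$ is at most 2, so this bound is exact.

## 3 Nested T-comb inequalities

### 3.1 Definition and validity

A *nested T-comb* consists of a handle $H\subseteq J$ and $t\ge0$ distinct teeth $T_1,\dots,T_t\subseteq V$ such that:

(N.1) any two teeth are disjoint, or one contains the other;

(N.2) each tooth $T_j$ contains a client $v_j\in H$ that is in no smaller tooth;

(N.3) some client $v_0\in H$ is in no tooth.

Its inequality is

$$x(\delta(H))+\sum_{j=1}^tx(\delta(T_j))\ge2t+2.\tag{4}$$

The T-combs of Benavent and Martínez (2013) are nested T-combs with disjoint teeth. Inequality (3) is the case $H=R$, $T_1=W$. Let $P_2\subseteq P_1$ be the set of points of $P_0$ that satisfy all the inequalities (4).

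By (N.1)–(N.3), any $k$ of the teeth pairwise separate their $k$ clients $v_j$ and $v_0$. That is, any two of these $k+1$ clients are on different sides of one of the $k$ teeth.

**Theorem 2** *Nested T-comb inequalities are valid for the MDMTSP.*

*Proof* Let $x$ be a solution, and suppose that exactly $k$ teeth have $x(\delta(T_j))=0$. The clients $v_j$ of these teeth and $v_0$ lie on $k+1$ different routes. Each of these routes has its depot outside $H$, so $x(\delta(H))\ge2k+2$. Every cut has even value, so each of the other $t-k$ teeth contributes at least 2. □

### 3.2 Separation for a given handle

Fix $x\in\mathbb R^E_+$. For distinct $u,v\in V$, let

$$\lambda_{uv}=\min\bigl\{2,\ \min\{x(\delta(S)):u\in S\subseteq V\setminus\{v\}\}\bigr\},$$

and put $\lambda_{uu}=2$. For $0<\theta\le2$, the relation $\lambda_{uv}\ge\theta$ is an equivalence relation, whose classes we call *$\theta$-classes*. Let $N_\theta(H)$ be the number of $\theta$-classes that meet $H$, and define

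$$\nu(H)=\int_0^2N_\theta(H)\,d\theta .$$

Sums that involve $1/\lambda_e$ are taken over the edges with $x_e>0$, for which $\lambda_e>0$.

We use the theorem of Gomory and Hu (1961) for a set of terminals (see Schrijver 2003, Sect. 15.4). For nonempty $H\subseteq V$, one can compute in polynomial time a rooted tree on $H$ and a laminar family of sets $T_f\subseteq V$, one for each tree edge $f$, with two properties:

- $T_f\cap H$ is the set of nodes below $f$ in the tree.
- The minimum value of a cut separating $u,v\in H$ is the least $x(\delta(T_f))$ over the edges $f$ of the tree path from $u$ to $v$.

**Theorem 3** *Let $x\in\mathbb R^E_+$ and $\emptyset\ne H\subseteq J$. Then $x$ satisfies all the inequalities* (4) *with handle $H$ if and only if $x(\delta(H))\ge\nu(H)$. Otherwise a violated one can be found in polynomial time. If they are all satisfied, then*

$$\sum_{e\in\gamma(H)}\Bigl(\frac2{\lambda_e}-1\Bigr)x_e\le x(\delta(H)).\tag{5}$$

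*Proof* For any nested T-comb with handle $H$, the separation property above gives
$$N_\theta(H)\ge1+|\{j:x(\delta(T_j))<\theta\}|.$$
Integrating, $\nu(H)\ge2+\sum_j(2-x(\delta(T_j)))$. Hence $x(\delta(H))\ge\nu(H)$ implies (4).

Now take as teeth the Gomory–Hu sets $T_f$ with $x(\delta(T_f))<2$. They form a nested T-comb with handle $H$, and for this comb the bound on $N_\theta(H)$ is an equality. Its inequality is therefore exactly $x(\delta(H))\ge\nu(H)$.

Finally, each $e\in\gamma(H)$ with $\lambda_e<2$ can be assigned to one of these teeth $T$ with $e\in\delta(T)$ and $x(\delta(T))=\lambda_e$. The edges assigned to $T$ have total value at most $x(\delta(T))$. They thus contribute at most $2-x(\delta(T))$ to the left-hand side of (5), which is at most $\nu(H)-2$ in total. □

### 3.3 Combs with one tooth

The inequalities (3) alone imply a weaker form of (5).

**Theorem 4** *If $x\in P_1$ and $\emptyset\ne H\subseteq J$, then*

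$$\sum_{e\in\gamma(H):\ \lambda_e\le6/5}\frac{x_e}{5\lambda_e}\le x(\delta(H)).\tag{6}$$

*Proof* In the Gomory–Hu tree of $H$, contract the edges $f$ with $x(\delta(T_f))>6/5$. This gives a tree whose $n$ nodes, called regions, partition $H$. Assigning edges to cuts as in Theorem 3 shows that the left-hand side of (6) is at most $(n-1)/5$. We may assume that $n\ge2$, and it suffices to prove $x(\delta(H))\ge n/5$.

For a region $R$, let $m(R)$ be the total value of the edges from $R$ to $V\setminus H$. The numbers $m(R)$ add up to $x(\delta(H))$. Every edge from $R$ to another region crosses the cut of a tree edge incident with $R$.

If $R$ is a leaf, then (1) gives $m(R)\ge2-6/5=4/5$.

Let $R,R'$ be adjacent regions of degree 2, joined by the tree edge $f$. The set $T_f$ has clients on both sides and its cut has value less than 2. By (1), it has depots on both sides. Inequality (3) for $T_f$ and $R\cup R'$ gives
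$$4\le\tfrac65+m(R)+m(R')+\tfrac{12}5,$$
so $m(R)+m(R')\ge2/5$.

Suppose that the tree has $L$ leaves. It has at most $L-2$ nodes of degree at least 3, and its nodes of degree 2 form at most $2L-3$ maximal paths. Pair consecutive nodes along these paths, leaving at most one node unpaired on each, and let $K$ be the number of pairs. Then $n\le4L+2K\le5x(\delta(H))$. □

### 3.4 Handles defined by a potential

Let $f:V\to\mathbb R_+$ vanish on $I$, so that each set $H_t=\{v:f(v)>t\}$, $t\geq 0$, consists of clients. Suppose that coefficients $\varphi_e\ge0$ satisfy $\sum_{e\in\gamma(H_t)}\varphi_ex_e\le x(\delta(H_t))$ for all $t\ge0$. Integrating over $t$ gives

$$0\le\sum_{e=uv\in E}x_e\Bigl(|f(u)-f(v)|-\varphi_e\min\{f(u),f(v)\}\Bigr).\tag{7}$$

We will use (5) and (6) in this form.

## 4 Rounding algorithms

### 4.1 Levels

The *level* $\mu(v)$ of a node is its bottleneck distance to the depots. It is the least $t\ge 0$ such that $v$ is connected to $I$ by edges of cost at most $t$. Depots have level 0. Since $\mu(v)\le\max\{\mu(u),c_{uv}\}$, an edge whose ends have different levels costs at least the larger level. For $e=uv$, define

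$$a_e=\min\{c_e,\mu(u),\mu(v)\},\qquad \Delta_e=|\mu(u)-\mu(v)|.$$

Then $a_e+\Delta_e\le c_e$. If $e$ is incident with a depot, then $a_e=0$.

**Theorem 5** *Let $X$ be a multiset of edges in which all degrees are even, and let $Z\subseteq J$. If $X$ connects every client to a node of $Z$, then a solution of cost at most $c(X)+2\sum_{z\in Z}\mu(z)$ can be found in polynomial time.*

*Proof* Let $M$ be a cheapest set of edges such that $X\cup M$ connects every client to a depot. By Kruskal's algorithm, $c(M)=\int_0^\infty n_t\,dt$, where $n_t$ is the number of components without a depot in $X\cup\{e:c_e\le t\}$. Each such component contains a node $z\in Z$, and $\mu(z)>t$. Hence $c(M)\le\sum_{z\in Z}\mu(z)$.

Add two copies of $M$ to $X$. Each component with a client is now Eulerian and contains a depot. By the triangle inequality, it can be shortcut to a route. □

### 4.2 Parity correction

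An arc $(v,u)$ between two clients is *admissible* if $c_{uv}\le2\mu(v)$. A *branching* $F$ is an acyclic set of admissible arcs in which each client is the tail of at most one arc. The clients with no outgoing arc are its *roots*. We regard arcs as edges when we count degrees or cuts. Define

$$b(F)=c(F)+2\sum_{v\text{ root}}\mu(v),\qquad g(v,u)=\min\{c_{uv},\,2\mu(v)-c_{uv}\}\ge0.$$

The number $g(v,u)$ is the price of changing the parity of an arc. We can either double the arc, or delete it and make $v$ a root.

We use the theorem of Edmonds and Johnson (1973). Let $U$ be an even set of nodes in a multigraph with nonnegative costs. A $U$-join is an edge set whose nodes of odd degree are those of $U$. If $z\ge0$ satisfies $z(\delta(S))\ge1$ whenever $|S\cap U|$ is odd, then a cheapest $U$-join costs at most as much as $z$. Such a join can be found in polynomial time.

**Theorem 6** *Given a branching $F$, one can find in polynomial time a solution with the following property. For all $\alpha\ge0$, $x\in\mathbb R_+^E$ and $m\in\mathbb R_+^F$ such that*

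$$\alpha\,x(\delta(S))+m(F\cap\delta(S))\ge1\quad\text{whenever }F\cap\delta(S)\ne\emptyset,\tag{8}$$

*its cost is at most $b(F)+\alpha\,c(x)+\sum_{e\in F}m_eg(e)$.*

*Proof* Form a multigraph from the edges of $E$, with costs $c$, and one extra copy of each arc of $F$, with cost $g$. Let $U$ be the set of nodes of odd degree in $F$, and compute a cheapest $U$-join $K$. If $|S\cap U|$ is odd, then $F\cap\delta(S)\neq\emptyset$. By (8), $K$ therefore costs at most $\alpha c(x)+\sum_{e\in F} m_eg(e)$.

Add the ordinary edges of $K$ to $F$. For each extra copy $(v,u)$ in $K$, double the arc if $g(v,u)=c_{uv}$. Otherwise delete the arc and make $v$ a root. All degrees are now even, and every client is connected to a root. The cost of the edges plus twice the levels of the roots equals $b(F)$ plus the cost of $K$. Apply Theorem 5. □

### 4.3 Algorithm A

This algorithm charges each arc for the weakest cut that it crosses. Its input is a point $x\in P_0$ and a parameter $\alpha\in[0,1/2]$. Put $\beta_{uv}=1-\alpha\lambda_{uv}\in[0,1]$, and give each admissible arc the weight

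$$w(v,u)=c_{uv}+\beta_{uv}\,g(v,u)=(1-\beta_{uv})c_{uv}+2\beta_{uv}\min\{c_{uv},\mu(v)\}.$$

Algorithm A($\alpha$) finds a branching $F$ that minimizes $w(F)+2\sum_{v\text{ root}}\mu(v)$, and applies Theorem 6 to it.

Finding $F$ is a minimum arborescence problem, with an artificial root reached from each client $v$ at weight $2\mu(v)$. By Edmonds (1967) and Fulkerson (1974), we can also compute in polynomial time numbers $y_S\ge0$, for $\emptyset\ne S\subseteq J$, whose sum is the minimum weight and which satisfy

$$D(v):=\sum_{S\ni v}y_S\le2\mu(v)\quad\forall v\in V,\qquad\quad Y_{vu}:=\sum_{S\ni v,\ S\not\ni u}y_S\le w(v,u)\quad\forall\,(v,u)\text{ admissible}.$$

We define $Y_{vu}$ by the same sum for all ordered pairs of nodes. For $e=uv$, let $Y_e^+$ and $Y_e^-$ be the larger and the smaller of $Y_{uv}$ and $Y_{vu}$.

**Theorem 7** *For $x\in P_0$, Algorithm* A($\alpha$) *returns a solution of cost at most*

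$$\sum_{e\in E}x_e\Bigl(\alpha c_e+\frac{Y_e^++Y_e^-}2\Bigr).\tag{9}$$

*If $e$ is incident with a depot, then $Y_e^+\le2c_e$ and $Y_e^-=0$. If $e$ joins two clients, then*

$$Y_e^+\le(1+\beta_e)c_e,\qquad Y_e^-\le(1-\beta_e)c_e+2\beta_ea_e,\qquad Y_e^-\le2a_e.\tag{10}$$

*Proof* If $e\in F\cap\delta(S)$, then $x(\delta(S))\ge\lambda_e$. Hence $m_e=\beta_e$ satisfies (8), and the solution costs at most $\alpha c(x)+\sum_Sy_S$. By (1),
$$\sum_Sy_S\le\frac12\sum_Sy_S\,x(\delta(S))=\frac12\sum_{e\in E}x_e(Y_e^++Y_e^-),$$
which proves (9).

If $u$ is a depot, then $Y_{uv}=0$ and $Y_{vu}\le2\mu(v)\le2c_{uv}$.

If $u$ and $v$ are clients, then
$$Y_{vu}\le(1-\beta_{uv})c_{uv}+2\beta_{uv}\min\{c_{uv},\mu(v)\}.$$
For an admissible arc this is the dual constraint. For any other arc it follows from $Y_{vu}\le2\mu(v)<c_{uv}$. This gives the first two bounds in (10). The third holds because $Y_{vu}\le\min\{2c_{uv},2\mu(v)\}$. □

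In particular, A(0) returns a solution of cost at most

$$\sum_{e\in E}x_e(c_e+a_e)\le2c(x).\tag{11}$$

### 4.4 Algorithm B

This algorithm does not look at $x$. Call an edge $uv$ *short* if $c_{uv}<2\min\{\mu(u),\mu(v)\}$. Algorithm B computes a minimum spanning forest $F$ of the graph of short edges on $J$. It roots each tree at a client of maximum level, directs the edges towards the roots, and applies Theorem 6 to this branching.

For $t\ge0$, let $J_t=\{v:\mu(v)>t\}$. Let $\mathcal C_t$ be the set of components of the graph on $J$ formed by the short edges of cost at most $2t$. Since $F$ is a minimum spanning forest, these are also the components formed by the edges of $F$ of cost at most $2t$. Define

$$\mathcal H_t=\{C\cap J_t:\ C\in\mathcal C_t,\ C\cap J_t\ne\emptyset\}.$$

These sets are the moats of a growth process in the manner of Goemans and Williamson (1995), in which client $v$ stops growing at time $\mu(v)$.

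**Theorem 8** *Let $x\in\mathbb R_+^E$ satisfy the inequalities* (4) *with handles in $\bigcup_t\mathcal H_t$. Then Algorithm* B *returns a solution of cost at most*

$$\sum_{e\in E}x_e\Bigl(\frac32c_e+\min\{a_e,\Delta_e\}\Bigr).\tag{12}$$

*Proof* We first compute $b(F)$. Each $C\in\mathcal C_t$ is a subtree of $F$ with a unique *top*, which is either a root or the tail of the only arc leaving $C$. If an arc leaves $C$, it is short and costs more than $2t$, so the top is in $J_t$. If the top is a root, it has maximum level in $C$. In both cases, $C$ meets $J_t$ if and only if its top is in $J_t$.

Thus $|\mathcal H_t|$ is the number of arcs of cost greater than $2t$ plus the number of roots of level greater than $t$. Hence

$$b(F)=2\int_0^\infty|\mathcal H_t|\,dt.\tag{13}$$

Next we construct $m$. Order the arcs of $F$ by nondecreasing level of their tails. For $0<\theta\le2$, contract each $\theta$-class of $x$ to a node. Let $B_\theta$ be the spanning forest of the contracted $F$ chosen greedily in this order. Define $m_e$ as half the measure of the set $\{\theta:e\in B_\theta\}$.

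Suppose that $F\cap\delta(S)\ne\emptyset$ and $x(\delta(S))<\theta\le2$. Then $S$ is a union of $\theta$-classes, so $B_\theta$ contains an arc of $\delta(S)$. Therefore $m(F\cap\delta(S))\ge1-x(\delta(S))/2$, and (8) holds with $\alpha=1/2$.

To bound the cost of $m$, fix $\theta$, $t$ and a component $C\in\mathcal C_t$ that meets $J_t$. We claim that at most $N_\theta(C\cap J_t)-1$ arcs of $B_\theta$ lie inside $C$ and have their tail in $J_t$.

Contract the $\theta$-classes, and also all the arcs of $F$ with tail outside $J_t$. Those arcs come first in the greedy order, so the arcs of $B_\theta$ with tail in $J_t$ still form a forest. Each node of $C$ is now identified with the first node of $J_t$ on its path to the top of $C$. Such a node exists because the top is in $J_t$. So $C$ is reduced to at most $N_\theta(C\cap J_t)$ nodes, and the claim follows.

An arc $(v,u)$ lies inside a component of $\mathcal C_t$ and has its tail in $J_t$ exactly when $c_{uv}/2\le t<\mu(v)$. Also, $g(v,u)$ is at most twice the length of this interval. The claim therefore gives
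$$\sum_{e\in B_\theta}g(e)\le2\int_0^\infty\sum_{H\in\mathcal H_t}(N_\theta(H)-1)\,dt.$$
Integrating over $\theta$ and dividing by 2,
$$\sum_{e\in F}m_eg(e)\le\int_0^\infty\sum_{H\in\mathcal H_t}(\nu(H)-2)\,dt.$$
By (13) and Theorems 3 and 6, the solution costs at most

$$\frac12c(x)+\int_0^\infty\sum_{H\in\mathcal H_t}x(\delta(H))\,dt.\tag{14}$$

It remains to bound the coefficient of $x_e$ in this integral. Let $e=uv$ with $\mu(u)\le\mu(v)$.

- For $t<\mu(u)$, the edge is in at most two of the cuts. It is in none once $t\ge c_e/2$, because it is then a short edge inside a component.
- For $\mu(u)\le t<\mu(v)$, it is in exactly one cut.
- For $t\geq\mu(v)$, it is in none.

The coefficient is thus at most $\min\{c_e,2a_e\}+\Delta_e$. This is at most $c_e+\Delta_e$, and also at most $2a_e+\Delta_e\le c_e+a_e$. Substituting in (14) gives (12). □

## 5 Integrality gaps

### 5.1 Combs with one tooth

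**Theorem 9** *For metric costs and every $x\in P_1$, Algorithm* A(1/3) *returns a solution of cost at most $\frac{29}{15}c(x)$.*

*Proof* Let $\varphi_e=1/(5\lambda_e)$ if $e$ joins two clients and $0<\lambda_e\le6/5$, and let $\varphi_e=0$ otherwise. By Theorem 4, inequality (7) holds for $f=\frac35\mu$. Add its right-hand side to (9).

By Theorem 7, we have $(Y_e^++Y_e^-)/2\le c_e+\beta_ea_e$ for every edge. Since $\Delta_e\le c_e-a_e$, the coefficient of $x_e$ in the sum is at most

$$\frac43c_e+\beta_ea_e+\frac35(c_e-a_e)-\frac35\varphi_ea_e=\frac{29}{15}c_e+a_e\Bigl(\frac25-\frac{\lambda_e}3-\frac35\varphi_e\Bigr).$$

The last term vanishes if $e$ is incident with a depot, and is nonpositive if $\lambda_e>6/5$. For the other edges with $x_e>0$ it is also nonpositive, because $\frac{\lambda_e}3+\frac3{25\lambda_e}\ge\frac25$ by the inequality of the arithmetic and geometric means. □

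### 5.2 Nested T-combs

**Theorem 10** *For metric costs and every $x\in P_2$, the best of the solutions of* A(1/2), A(0) *and* B *costs at most $\frac{17}{10}c(x)$. If all clients have the same level, the solution of* B *costs at most $\frac32c(x)$.*

*Proof* If all clients have the same level, then $\min\{a_e,\Delta_e\}=0$ for every edge. The second statement thus follows from (12).

For the first, let $D$ and $Y$ come from the dual solution of A(1/2), and define the potential

$$f(v)=\frac{\mu(v)}{10}+\frac{D(v)}8 .$$

It vanishes on the depots. Put $s_e=2/\lambda_e\ge1$ for the edges with $x_e>0$. By Theorem 3, inequality (7) holds with $\varphi_e=s_e-1$.

The best of the three solutions costs at most any weighted average of their bounds. Take (9) for $\alpha=1/2$ with weight $1/2$, (11) with weight $3/10$, and (12) with weight $1/5$. Add the right-hand side of (7). The result is $\sum_ex_e\Phi_e$, where, omitting the index $e=uv$,

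$$\Phi=\frac{17}{20}c+\frac{Y^++Y^-}4+\frac{3a}{10}+\frac{\min\{a,\Delta\}}5+\max\{f(u),f(v)\}-s\min\{f(u),f(v)\}.$$

We prove that $\Phi\le\frac{17}{10}c$ for every edge with $x_e>0$.

Let $Q$ be the sum of the $y_S$ over the sets that contain both $u$ and $v$. Then $D(u)$ and $D(v)$ equal $Q+Y^+$ and $Q+Y^-$ in some order. Let $\mu_0=\min\{\mu(u),\mu(v)\}\ge a$. Using $s\ge1$ and $a+\Delta\le c$, we get

$$\max f-s\min f\le\frac{\mu_0+\Delta-s\mu_0}{10}+\frac{Q+Y^+-s(Q+Y^-)}8\le\frac{c-sa}{10}+\frac{Y^+-sY^-}8 .$$

Therefore

$$\Phi\le\frac{19}{20}c+\frac38Y^++\frac{2-s}8Y^-+\frac{\min\{a,c-a\}}5+\frac{3-s}{10}a.\tag{15}$$

If the edge is incident with a depot, then $a=Y^-=0$ and $Y^+\le2c$. So (15) gives $\Phi\le\frac{17}{10}c$.

Suppose that the edge joins two clients. If $c=0$, every term of (15) vanishes, so we may scale to $c=1$. Here $\beta=1-1/s$. By (10), $Y^+\le2-1/s$, and hence

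$$\Phi-\frac{17}{10}\le\frac{2-s}8Y^-+\frac{\min\{a,1-a\}}5+\frac{3-s}{10}a-\frac3{8s}.$$

If $s\ge2$, drop the term in $Y^-$. If $s\le2$, use (10) to replace $Y^-$ by $2a$ for $a\le1/2$, and by $1/s+2(1-1/s)a$ for $a\ge1/2$. For fixed $s$, the resulting bound is linear in $a$ on $[0,1/2]$ and on $[1/2,1]$. At $a=0$ it is negative. Its values at the other two endpoints are:

| | $a=1/2$ | $a=1$ |
|---|---|---|
| $s\ge2$ | $\dfrac14-\dfrac s{20}-\dfrac3{8s}$ | $\dfrac3{10}-\dfrac s{10}-\dfrac3{8s}$ |
| $s\le2$ | $\dfrac12-\dfrac{7s}{40}-\dfrac3{8s}$ | $\dfrac{37}{40}-\dfrac{7s}{20}-\dfrac5{8s}$ |

An expression $r-ps-q/s$ with $p,q>0$ is nonpositive for all $s>0$ if $4pq\ge r^2$. For the four entries, this condition reads

$$\frac3{40}\ge\frac1{16},\qquad\frac3{20}\ge\frac9{100},\qquad\frac{21}{80}\ge\frac14,\qquad\frac78\ge\frac{1369}{1600}.$$

All four inequalities hold. □

In the shortest-path metric of a connected unweighted graph on $V$, every client has level 1. The second statement therefore extends the 3/2 bound of Dahlmeier et al. (2026) to a larger class of metrics, and makes it relative to a linear program.

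### 5.3 Separation and running time

Let $z_1$ and $z_2$ be the minimum values of $c(x)$ over $P_1$ and $P_2$.

**Theorem 11** *For rational metric costs, solutions of cost at most $\frac{29}{15}z_1$ and at most $\frac{17}{10}z_2$ can be found in deterministic polynomial time. If all clients have the same level, so can a solution of cost at most $\frac32z_2$.*

*Proof* The last statement follows from Theorem 10, since Algorithm B does not need $x$.

The constraints (1) can be separated by minimum cuts. To separate (3) at a point of $P_0$, consider each pair of clients $u,v$. Compute a minimum cut $\delta(W)$ separating $u$ from $v$, and a minimum cut $\delta(R)$ with $\{u,v\}\subseteq R\subseteq J$. Some inequality (3) is violated if and only if the two values add up to less than 4 for some pair. In that case $x(\delta(W))<2$, so $W$ has depots on both sides, as required. We can thus optimize over $P_1$ by the ellipsoid method (Grötschel et al. 1988) and apply Theorem 9.

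For $P_2$ we use the round-or-cut method of Carr et al. (2000). Given $x\in P_0$, run the three algorithms of Theorem 10. Apart from (1), the proof of that theorem uses (4) only for the handles in $\bigcup_t\mathcal H_t$ and for the level sets of $f$. There are $O(|J|^2)$ such handles, and Theorem 3 checks each in polynomial time. So we find either a violated inequality (4) or a solution of cost at most $\frac{17}{10}c(x)$.

For a rational number $z$, run the ellipsoid method on $\{x\in P_2:c(x)\le z\}$ with this procedure as its separation routine, and stop as soon as a solution is returned. In polynomial time we obtain either a solution of cost at most $\frac{17}{10}z$ or a proof that $z<z_2$.

Scale the costs to integers. The coefficients in (4) are integers of size at most $|J|$, so the denominator of $z_2$ is at most a computable number $\Gamma$ of polynomial length. Binary search on $z$ gives a solution of cost less than $\frac{17}{10}z_2+\frac1{10\Gamma}$. An integer larger than $\frac{17}{10}z_2$ exceeds it by at least $\frac1{10\Gamma}$. The cost of this solution is therefore at most $\frac{17}{10}z_2$. □

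## 6 Conclusions

For metric costs, the multi-depot combs of Benavent and Martínez give a worst-case guarantee that the path elimination and TSP-derived inequalities cannot give. Their one-tooth combs lower the integrality gap from 2 to at most 29/15, and nested teeth lower it to at most 17/10. For a fixed handle, one Gomory–Hu tree separates all the nested T-combs. The handles used in our proofs are natural candidates for a Branch-and-Cut code, although we have not tested them computationally.

We do not claim that these constants are tight. With one depot, $P_2$ is the subtour relaxation of the TSP, whose gap is known to be at least 4/3. We do not know whether the gap of $P_2$ is at most 3/2 for all metrics, or whether nested T-combs can be separated in polynomial time when the handle is not given.

## References

Alimi, M., & Ruderer, M. (2026). Improved approximation algorithms for Multi-Path TSP and Ordered TSP. arXiv:2611.29809.

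An, H.-C., Kleinberg, R., & Shmoys, D. B. (2015). Improving Christofides' algorithm for the s-t path TSP. *Journal of the ACM*, *62*(5), Article 34.

Benavent, E., & Martínez, A. (2013). Multi-depot Multiple TSP: a polyhedral study and computational results. *Annals of Operations Research*, *207*, 7–25.

Carr, R. D., Fleischer, L. K., Leung, V. J., & Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA 2000* (pp. 106–115).

Dahlmeier, N., Luqué, R., Pabst, P., & Vargas Koch, L. (2026). Approximation algorithms for Graphic Multi-Depot TSP and Graphic Multi-Path TSP. arXiv:2610.16893.

Deppert, M., Kaul, M., & Mnich, M. (2023). A (3/2 + ε)-approximation for multiple TSP with a variable number of depots. In *Proceedings of ESA 2023* (pp. 39:1–39:15).

Edmonds, J. (1967). Optimum branchings. *Journal of Research of the National Bureau of Standards*, *71B*, 233–240.

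Edmonds, J., & Johnson, E. L. (1973). Matching, Euler tours and the Chinese postman. *Mathematical Programming*, *5*, 88–124.

Fulkerson, D. R. (1974). Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, *6*, 1–13.

Goemans, M. X. (1995). Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, *69*, 335–349.

Goemans, M. X., & Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, *24*(2), 296–317.

Gomory, R. E., & Hu, T. C. (1961). Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, *9*(4), 551–570.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Berlin: Springer.

Mömke, T., & Svensson, O. (2016). Removing and adding edges for the traveling salesman problem. *Journal of the ACM*, *63*(1), Article 2.

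Rathinam, S., Sengupta, R., & Darbha, S. (2007). A resource allocation algorithm for multivehicle systems with nonholonomic constraints. *IEEE Transactions on Automation Science and Engineering*, *4*(1), 98–104.

Schrijver, A. (2003). *Combinatorial optimization: polyhedra and efficiency*. Berlin: Springer.

Sebő, A., & van Zuylen, A. (2019). The salesman's improved paths through forests. *Journal of the ACM*, *66*(4), Article 28.

Wolsey, L. A. (1980). Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, *13*, 121–134.

Xu, Z., & Rodrigues, B. (2015). A 3/2-approximation algorithm for the multiple TSP with a fixed number of depots. *INFORMS Journal on Computing*, *27*(4), 636–645.

Xu, Z., Xu, L., & Rodrigues, B. (2011). An analysis of the extended Christofides heuristic for the k-depot TSP. *Operations Research Letters*, *39*(3), 218–223.

Zhao, J., Liu, Y., & Xiao, M. (2026). A (1 + 1/√2)-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537.
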